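\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\newcommand{\lic}{\mathsf{LIC}}
\newcommand{\two}{\lic^{(2)}}
\newcommand{\one}{\lic^{(1)}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ktone}{\mathsf{KT}_1}
\newcommand{\congest}{\mathsf{CONGEST}}

\title{The Local Information Cost of Sparse and Dense Graph Spanners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local information cost ($\lic$), defined by Robinson (SODA 2021), measures
how much the nodes of a network must learn beyond the IDs of their neighbors.
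He proved a lower bound of $\tilde\Omega(n^{1+1/(2t)})$ bits for
$(2t-1)$-spanners with close to $n^{1+1/t}$ edges. We ask how much information
can be saved by permitting a larger spanner. All bounds are for error
probability $1/n$.

If both endpoints must output each spanner edge, as in Robinson's work,
essentially nothing can be saved. For every stretch $3\le k=O(\log n)$, the
cost equals the worst-case size of the \emph{sparsest} $k$-spanner up to
polylogarithmic factors, even if $(1-\epsilon)\binom n2$ edges are permitted
for a fixed $\epsilon>0$. For stretch $2t-1$ with $t\in\{2,3,5\}$, it is
$\Theta(n^{1+1/t})$ once the permitted size exceeds a constant multiple of
$n^{1+1/t}$. The girth conjecture gives the same for every fixed $t$. The proof
bounds information from below by the energy of an electrical potential on the
input graph.

If one endpoint suffices, there is a polynomial trade-off. We determine it for
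every stretch $k\ge3$, up to a factor of $O(\log^3 n)$, in terms of an extremal
problem on high-girth graphs with small dominating sets. This covers all sizes
$s$ except within constant factors of the two extremes. The cost is
$\tilde\Theta(n^3/s)$ for stretch $3$ and $\tilde\Theta(n^4/s^2)$ for stretch
$5$. For stretch $7$ and $s\ge n^{11/8}$, it is
$\tilde\Theta(\min\{n^{5/2}/s,\,n^4/s^2\})$. Under both conventions, we also
determine the exponent for every constant additive error $\beta\ge2$ other than
$4$ and $5$.
\end{abstract}

\section{Introduction}

Under the $\ktone$ assumption \cite{AGPV90}, a node knows the IDs of its
neighbors before the computation starts. This knowledge can replace a great
deal of communication: King, Kutten, and Thorup \cite{KKT15} use it to build a
minimum spanning tree with $\tilde O(n)$ bits, however dense the network. It
also makes lower bounds difficult, because every edge belongs to the input of
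two nodes. Robinson \cite{Rob21} approached this difficulty through the
\emph{local information cost}, which adds up what the individual nodes learn
about the graph from the messages they receive. A lower bound on this quantity
yields lower bounds on communication or time in several distributed models.

His application was to spanners. A \emph{$k$-spanner} of a graph is a subgraph
that increases no distance by more than a factor of $k$. Let $\ex(n,g)$ be the
maximum number of edges in an $n$-vertex graph with no cycle of length at most
$g$. Every graph has a $k$-spanner with at most $\ex(n,k+1)$ edges, and some
graphs need that many \cite{ADD93}. It is known that
$\ex(n,2t)=O(n^{1+1/t})$, and the girth conjecture \cite{Erd63} asserts that
this is tight. Bipartite examples confirm the conjecture for $t\in\{2,3,5\}$
(projective planes and \cite{Ben66}). For every fixed $t\ge2$, we have
$\ex(n,2t)=\Omega(n^{1+2/(3t-2)})$ \cite{LUW95}.

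Robinson showed that a $(2t-1)$-spanner with
$O(n^{1+1/t+1/(16(2t-1)^2)})$ edges has local information cost
$\Omega(t^{-2}n^{1+1/(2t)}\log n)$, for
$2\le t=O((\log n/\log\log n)^{1/3})$. We know of no better bound on this
cost, and of no study of it for substantially denser spanners.

Some restriction on the size is necessary. A node that does not know whether an
edge is needed can simply keep it, and if all edges may be kept then nothing
has to be learned. Extra edges thus appear to be a substitute for information.
This suggests our question:
\begin{quote}
\emph{How does the local information cost of a $k$-spanner decrease as the
permitted number of edges grows from $\ex(n,k+1)$ to $\binom n2$?}
\end{quote}

The answer depends on who reports an edge. We call the output
\emph{two-sided} if both endpoints output every spanner edge. This is the
convention of \cite{Rob21}, whose analysis uses that a node outputs all of its
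incident spanner edges. We call it \emph{one-sided} if one endpoint suffices.
One round of communication turns the second kind of output into the first.
Nevertheless, their information costs behave very differently.

\subsection{Our Results}

Let $s$ be the permitted number of edges. Throughout, the error probability is
$1/n$, and $\epsilon\in(0,1)$ is a constant.

\begin{itemize}
\item For two-sided output there is no trade-off (Theorem~\ref{thm:two}). If
$3\le k=O(\log n)$ and $\ex(n,k+1)\le s\le(1-\epsilon)\binom n2$, the cost is
$\tilde\Theta(\ex(n,k+1))$. This does not assume the girth conjecture. For
every fixed $t$ for which the conjecture holds, the cost of stretch $2t-1$ is
$\Theta(n^{1+1/t})$, provided that $s$ is also at least a suitable constant
multiple of $n^{1+1/t}$.

\item For fixed $t$ and two-sided output, the lower bounds of \cite{Rob21} on
communication and time improve polynomially and extend to spanners with
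$(1-\epsilon)\binom n2$ edges (Corollary~\ref{cor:models}). Under this
convention, Open Problem~3 of \cite{Rob21} has a negative answer for every
fixed $t\ge2$.

\item For one-sided output, every $k\ge3$, and $8\ex(n,k+1)\le s\le n^2/5000$,
the cost is given by an extremal function, up to a factor of $O(\log^3n)$
(Theorem~\ref{thm:one}). This function counts the edges that can be added
between the $n$ leaves of $n^2/s$ disjoint stars without closing a cycle of
length at most $k+1$. We evaluate it in the cases shown below. These include a
range for stretch $7$, where the optimal spanner size itself is unknown.

\item We obtain both costs for constant additive error $\beta\in\{2,3\}$ and
$\beta\ge6$, with logarithmic slack in the range of $s$
(Theorem~\ref{thm:add}).
\end{itemize}

\begin{center}
\begin{tabular}{lll}
\hline
Stretch & Two-sided & One-sided\\
\hline
$3,\ 4,\ {+2},\ {+3}$ & $n^{3/2}$ & $n^3/s$\\
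$5,\ 6$ & $n^{4/3}$ & $n^4/s^2$\\
$k\in\{7,8\}$ & $\ex(n,k+1)$
  & $\min\{n^{5/2}/s,\ n^4/s^2\}$ for $s\ge n^{11/8}$\\
$5\le k=O(\log n)$ & $\ex(n,k+1)$
  & $\ex(\lfloor n^2/s\rfloor,\lfloor (k+1)/3\rfloor)$ for $s\ge n^{3/2}$\\
${+\beta}$, constant $\beta\ge6$ & $n^{4/3}$ & $n^4/s^2$\\
\hline
\end{tabular}
\end{center}

The last row is tight up to a factor of $n^\delta$ for every fixed $\delta>0$,
and the other rows up to polylogarithmic factors. Our upper bounds concern
information only. The algorithms that attain them may send many more bits.

\subsection{Technical Approach of the Two-Sided Lower Bound}

Fix a graph and assign the IDs at random. Let $q_x$ be the expected fraction of
its incident edges that vertex $x$ outputs. Initially, $x$ cannot tell its
neighbors apart, so it needs information in order to keep some edges more often
than others. We show that it pays at least the sum of the squared deviations of
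these probabilities from $q_x$. With two-sided output, both endpoints keep an
edge with nearly the same probability. The total cost is then at least a
constant multiple of $\sum_{xy\in E}(q_x-q_y)^2$, up to an additive constant.
This sum is the Dirichlet energy of the potential $q$.

We now connect two graphs. The first has high girth and must be kept, so its
potential is close to $1$. The second is a clique on almost all vertices, and
the size bound forces its potential below $1-\Omega(\epsilon)$. We join them by
many edge-disjoint paths of length $k$. These are too long to create shortcuts
in the first graph, but each of them contributes $\Omega(\epsilon^2/k)$ energy
on average.

\subsection{Can We Simply Hide More Critical Edges?}

The proof in \cite{Rob21} hides a few indispensable (\emph{critical}) edges of
a node among more than $s/n$ dispensable ones. A typical node cannot afford to
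keep all of its edges, so it must find the critical ones. A denser construction
improves this argument when $s$ is small, but not when $s$ is large. Vertices
of degree at least $s/n$ are dominated by $\tilde O(n^2/s)$ vertices, and the
resulting short paths leave room for few critical edges between them. Our
one-sided results determine exactly how far hiding can go. Any better bound
must use the agreement between the endpoints of an edge.

\subsection{Additional Related Work}

Censor-Hillel, Kavitha, Paz, and Yehudayoff \cite{CKPY16} use information
theory to prove time lower bounds for distributed additive spanners.
Fern\'andez, Woodruff, and Yasuda \cite{FWY20} study the communication needed
when the edges are partitioned among sites. Parter, Rubinfeld, Vakilian, and
Yodpinyanee \cite{PRVY19} study spanners in the local computation model. They
exploit that high-degree vertices form few clusters, and their lower bound on
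probes decreases with the permitted size. Holm et al.\ \cite{HKT19} show that
if each vertex picks $D=\Omega(\log n)$ random edges, only $O(n/D)$ edges are
expected to join different components. Our one-sided upper bound has a similar
form: nodes choose edges without communication, and few repairs are needed.

Robinson \cite{Rob21} observed, using the work of Parter and Yogev \cite{PY19},
that secure computation bounds the $\lic$ by the output size.
Lemma~\ref{lem:rule} makes this observation exact. Random IDs and hidden
critical edges also come from \cite{Rob21}. Bounding the bias of a subgaussian
statistic by mutual information is a known device; see \cite{RZ16}. We credit
the spanner constructions that we adapt where we use them.

\subsection{Roadmap}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:energy} proves the
energy bound, and Section~\ref{sec:patterns} introduces the graphs behind our
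lower bounds. Sections~\ref{sec:two} and~\ref{sec:one} treat two-sided and
one-sided output, and Section~\ref{sec:add} treats additive error. Two standard
inequalities appear in Appendix~\ref{app:tools}.

\section{Distributed Computing Model}\label{sec:model}

We work in the asynchronous $\ktone$ clique of \cite{Rob21}. Any two nodes can
exchange messages. All IDs are commonly known, so we take them to be $[n]$,
where $n$ is sufficiently large. The input is a graph $G$ on $[n]$. Node $v$
starts with its set of neighbors $\Gamma_v$ and its private random bits
$\rho_v$. Its output is a function of these and of the transcript $\Pi_v$ of
the messages it receives. We fix the schedule in which every message takes one
unit of time, so that the scheduler conveys no information of its own.
Following \cite{Rob21}, the cost of an algorithm $\mathcal A$ under a
distribution $\mathcal G$, and the cost of a problem $P$, are
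\[
 \lic_{\mathcal G}(\mathcal A)=\sum_v \II[\Pi_v:G\mid \Gamma_v,\rho_v],
 \qquad
 \lic(P)=\inf_{\mathcal A}\max_{\mathcal G}\lic_{\mathcal G}(\mathcal A).
\]
The infimum ranges over algorithms that err with probability at most $1/n$ on
every input. Information is measured in bits.

For a nondecreasing function $\psi$, a subgraph $H$ is a \emph{$\psi$-spanner}
if $\dist_H(u,v)\le\psi(\dist_G(u,v))$ for all $u,v$. We write $k$ for
$\psi(z)=kz$ and $+\beta$ for $\psi(z)=z+\beta$. Node $v$ outputs a set
$O_v\subseteq\Gamma_v$, and we identify a neighbor with the edge leading to it.
In the one-sided problem, the union of the output edges must be a
$\psi$-spanner with at most $s$ edges. The two-sided problem also requires that
$u\in O_v$ if and only if $v\in O_u$. We denote the costs of these problems by
$\one(\psi,s)$ and $\two(\psi,s)$.

\section{Local Information Cost and Energy}\label{sec:energy}

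We begin by removing the protocol from the definition.

\begin{definition}
A \emph{rule} is a randomized map from graphs $G$ to outputs $(O_v)_v$. Its
\emph{cost} under a distribution of $G$ is $\sum_v\II[O_v:G\mid\Gamma_v]$.
\end{definition}

\begin{lemma}\label{lem:rule}
Under every distribution, an algorithm costs at least as much as the rule it
computes. Conversely, a rule that uses finitely many random bits is computed by
an algorithm that has the same cost under every distribution.
\end{lemma}
\begin{proof}
Since $\rho_v$ is independent of $G$, data processing gives
\[
 \II[\Pi_v:G\mid\Gamma_v,\rho_v]=\II[\Pi_v,\rho_v:G\mid\Gamma_v]
 \ge\II[O_v:G\mid\Gamma_v].
\]
For the converse we use the theorem of Ben-Or, Goldwasser, and Wigderson
\cite{BGW88}: $n\ge3$ parties with pairwise private channels can compute any
finite randomized function with perfect privacy against one party that follows
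the protocol. Perfect privacy means that, given all inputs and outputs, the
distribution of $(\Pi_v,\rho_v)$ depends only on $(\Gamma_v,O_v)$. Data
processing then gives the reverse inequality. The protocol has a fixed
communication pattern, so it runs asynchronously if each node waits for all
messages of a round.
\end{proof}

It therefore suffices to study rules. We call a rule \emph{correct} if it errs
with probability at most $1/n$ on every input.

\subsection{A Lower Bound via Dirichlet Energy}

Let $G_0$ be a fixed graph on $[n]$, let $\pi$ be a uniformly random
permutation, and let $G=\pi(G_0)$. We call $G$ a \emph{random copy} of $G_0$.
The output of a rule depends on $\pi$ only through $G$, so
\begin{equation}\label{eq:pi}
 \II[O_v:G\mid\Gamma_v]=\II[O_v:\pi\mid\Gamma_v].
\end{equation}
For adjacent vertices $x\sim y$ of $G_0$, define
\[
 p_{xy}=\Pr[\pi(y)\in O_{\pi(x)}],\qquad
 q_x=\frac1{\deg x}\sum_{y\sim x}p_{xy}.
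\]

\begin{lemma}\label{lem:energy}
If a rule has cost $\Lambda$ on a random copy of $G_0$, then
\begin{equation}\label{eq:local}
 \sum_x\sum_{y\sim x}(p_{xy}-q_x)^2\le\Lambda.
\end{equation}
If the rule is correct for a two-sided problem, then also
\begin{equation}\label{eq:energy}
 \mathcal E:=\sum_{xy\in E(G_0)}(q_x-q_y)^2\le3\Lambda+2.
\end{equation}
\end{lemma}
\begin{proof}
By the chain rule, the right-hand side of \eqref{eq:pi} is at least
$\II[O_v:\pi\mid\Gamma_v,\pi^{-1}(v)]$. Summing over $v$ and regrouping by
$x=\pi^{-1}(v)$ gives
\[
 \Lambda\ge\sum_x I_x,\qquad\text{where }
 I_x=\II[O_{\pi(x)}:\pi\mid\pi(x),\Gamma_{\pi(x)}].
\]
Fix a non-isolated vertex $x$. Put $w_y=2(p_{xy}-q_x)$ and
\[
 g(O,\pi)=\sum_{y\sim x}w_y
 \Big(\mathbf 1[\pi(y)\in O]-\frac{|O|}{\deg x}\Big).
\]
Then $\EE\,g(O_{\pi(x)},\pi)=2\sum_y(p_{xy}-q_x)^2$. Now fix $\pi(x)$,
$\Gamma_{\pi(x)}$, and a set $O\subseteq\Gamma_{\pi(x)}$. Draw $\pi'$
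conditioned only on the first two. It maps the neighbors of $x$ to
$\Gamma_{\pi(x)}$ by a uniformly random bijection, so $\{y:\pi'(y)\in O\}$ is a
uniformly random set of $|O|$ neighbors. By Lemma~\ref{lem:subset},
\[
 \ln\EE\,e^{g(O,\pi')}\le\tfrac14\sum_y w_y^2=\sum_y(p_{xy}-q_x)^2.
\]
Lemma~\ref{lem:dv} yields $I_x\ge\sum_y(p_{xy}-q_x)^2$, which proves
\eqref{eq:local}.

For a correct two-sided rule, $|p_{xy}-p_{yx}|\le1/n$. Hence
\[
 (q_x-q_y)^2\le3(p_{xy}-q_x)^2+3(p_{yx}-q_y)^2+3/n^2.
\]
Summing over the edges proves \eqref{eq:energy}.
\end{proof}

\section{Lower Bound Patterns for Spanners}\label{sec:patterns}

\begin{definition}
A \emph{pattern} is a graph whose vertices are divided into \emph{centers} and
\emph{hosts}. No two centers are adjacent, and each host is adjacent to at most
one center, called its center. Some edges are designated \emph{red}; each of
these joins two hosts that have centers. Let $\phi(h,N,k)$ be the maximum
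number of red edges in a pattern with at most $h$ hosts, at most $N$ centers,
and girth at least $k+2$.
\end{definition}

Any path between two different centers has length at least $3$. We first show
that $\phi$ changes only polynomially with its first two arguments, and that
every high-girth graph yields a pattern with few centers.

\begin{lemma}\label{lem:scale}
For $h,N\ge2$ and $a,b\ge1$, we have
$\phi(ah,bN,k)\le O(a^2b^2)\,\phi(h,N,k)$.
\end{lemma}
\begin{proof}
Choose $\lfloor h\rfloor$ hosts and $\lfloor N\rfloor$ centers at random, or
all of them if there are fewer. Keep a red edge if its endpoints and their
centers are chosen. This happens with probability $\Omega(a^{-2}b^{-2})$.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $B$ be a graph with $h$ vertices, $m\ge1$ edges, and girth at least
$k+2\ge5$. There is a pattern of girth at least $k+2$ with at most $h$ hosts,
$O(h^2/m)$ centers, and $\Omega(m)$ red edges. It is bipartite if $B$ is.
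\end{lemma}
\begin{proof}
If $m<4h$, take $\lfloor h/2\rfloor$ disjoint paths of the form center, host,
host, center, with red middle edges. Otherwise let $\Delta=m/(2h)\ge2$.
Repeatedly delete vertices of degree below $\Delta$; at least $m/2$ edges
remain. Make each remaining vertex a center independently with probability
$1/\Delta$. Every other vertex with an adjacent center becomes a host and keeps
one edge to a center. Color the edges between hosts red and delete everything
else.

The endpoints of an edge have no common neighbor, and
$(1-1/\Delta)^{\Delta-1}\le1/2$. Each edge therefore becomes red with
probability at least $1/16$. The probability of having more than $32h/\Delta$
centers is at most $1/32$. So some outcome has at most $32h/\Delta$ centers and
at least $m/64$ red edges.
\end{proof}

\subsection{Forcing Red Edges into the Spanner}

\begin{definition}
A pattern $Q$ with $f$ red edges is \emph{$(\eta,L)$-forcing} for $\psi$ if,
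for every set $F$ of more than $\eta f$ red edges, there are hosts $x,y$ with
\[
 \psi(\dist_Q(x,y))\le L\qquad\text{and}\qquad
 \psi(\dist_Q(x,y))<\dist_{Q-F}(x,y).
\]
\end{definition}

\begin{lemma}\label{lem:split}
Suppose that a pattern of girth at least $k+2$ has at most $h$ hosts, at most
$N$ centers, and $f\ge1$ red edges. Then there is a $(0,k)$-forcing pattern for
stretch $k$ with at most $3h$ hosts, at most $N$ centers, and $f$ red edges.
Each of its hosts has a center, at most $\lceil f/h\rceil$ red edges, and no
further edges.
\end{lemma}
\begin{proof}
Delete the non-red edges between hosts, and let $d=\lceil f/h\rceil$. Replace a
host with $r$ red edges by $\lceil r/d\rceil$ hosts with the same center, each
taking at most $d$ of these edges. This gives at most $h+2f/d\le3h$ hosts. A
path that avoids a red edge and joins its endpoints maps to a walk with the
same properties in the original pattern. Its length therefore exceeds $k$.
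\end{proof}

\begin{lemma}\label{lem:transfer}
Let $Q$ be $(\eta,L)$-forcing for $\psi$ with $f$ red edges, and let
$G_0\supseteq Q$. Suppose that every path of length at most $L$ in $G_0$
between two hosts can be replaced by a walk in $Q$ that is no longer and uses
no additional red edge. Then every $\psi$-spanner of $G_0$ contains at least
$(1-\eta)f$ red edges.
\end{lemma}
\begin{proof}
Otherwise, let $F$ be the set of missing red edges, and take $x,y$ from the
definition. The spanner joins them by a path of length at most
$\psi(\dist_{G_0}(x,y))\le\psi(\dist_Q(x,y))\le L$. The corresponding walk lies
in $Q-F$, a contradiction.
\end{proof}

\section{The Local Information Cost with Two-Sided Output}\label{sec:two}

\begin{theorem}\label{thm:two}
Fix $\epsilon\in(0,1)$. If $3\le k=O(\log n)$ and
$\ex(n,k+1)\le s\le(1-\epsilon)\binom n2$, then
\[
 \Omega\big(\ex(n,k+1)/k^3\big)\le\two(k,s)\le O\big(\ex(n,k+1)\log n\big).
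\]
Moreover, for every fixed $t\ge2$ there is a constant $C_t$ such that
$\two(2t-1,s)=O(n^{1+1/t})$ whenever $s\ge C_tn^{1+1/t}$.
\end{theorem}

For example, a $3$-spanner costs $\Theta(n^{3/2})$ bits, whether we permit
$C_2n^{3/2}$ edges or $0.99\binom n2$ edges.

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{High-level Overview.}
For the lower bound, we replace each center of a forcing pattern by a chain of
complete bipartite graphs that ends in a large clique. Every red edge receives
its own path to the clique, and the potential must drop along these paths. For
the upper bound, we tell each node its edges in a sparse spanner. Naming an
edge is expensive only at a node of large degree. We remove the logarithmic
factor by choosing a spanner with few edges at such nodes.

\begin{lemma}\label{lem:tail}
Suppose that an $(\epsilon/3,L)$-forcing pattern $Q$ for $\psi$ has $h$ hosts,
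$N$ centers, and $f$ red edges, at most $d$ of them at each host. If
$(L+1)(h+Nd)\le\epsilon n/8$ and $s\le(1-\epsilon)\binom n2$, then
\[
 \two(\psi,s)\ge\frac{\epsilon^2f}{160(L+2)}-1.
\]
\end{lemma}
\begin{proof}
\emph{The graph.} Discard isolated centers. For a center $c$, let $T_0(c)$ be
its set of hosts. Replace $c$ by new vertex sets $T_1(c),\dots,T_L(c)$, where
$|T_a(c)|=d$ for odd $a$ and $|T_a(c)|=|T_0(c)|$ for even $a$. Join
$T_{a-1}(c)$ completely to $T_a(c)$ for $1\le a\le L$. This uses at most
$\epsilon n/8$ vertices. Form a clique $K$ on all sets $T_L(c)$ together with
all unused vertices. Call the resulting $n$-vertex graph $G_0$. Note that
$|K|\ge(1-\epsilon/8)n$.

Identifying $c$ with one vertex of $T_1(c)$ makes $Q$ a subgraph of $G_0$. A
path of length at most $L$ between hosts cannot visit $K$. Collapsing the sets
$T_a(c)$ with $a\ge1$ to $c$ turns it into a walk in $Q$, so
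Lemma~\ref{lem:transfer} applies.

\emph{The paths.} For each red edge $e$, choose an endpoint $x_0$ and let $c$
be its center. Suppose that $e$ is the $i$-th red edge at $x_0$ and that $x_0$
is the $j$-th vertex of $T_0(c)$. Let $x_a$ be the $i$-th vertex of $T_a(c)$
for odd $a$, and the $j$-th vertex for even $a$. Each edge of the path
$P_e=x_0x_1\cdots x_L$ determines $(c,i,j)$. Hence these $f$ paths are
edge-disjoint.

\emph{The drop in potential.} Consider a correct rule with cost $\Lambda$ on a
random copy of $G_0$. For a red edge $e=x_0y$, write $p_e=p_{x_0y}$. By
Lemma~\ref{lem:transfer}, the average of $p_e$ over the red edges is at least
$1-\epsilon/3-1/n$. Let $\bar q$ be the average of $q_z$ over $z\in K$. These
vertices have degree at least $|K|-1$, and a valid output satisfies
$\sum_v|O_v|\le2s$. Thus, for large $n$,
\[
 \bar q\le\frac{2s}{|K|(|K|-1)}+\frac1n
 \le\frac{1-\epsilon}{1-\epsilon/3}+\frac1n
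 \le1-\frac{2\epsilon}3+\frac1n.
\]
The two averages differ by at least $\epsilon/4$, so
\begin{equation}\label{eq:drop}
 \sum_{e\text{ red}}(p_e-\bar q)^2\ge\epsilon^2f/16.
\end{equation}

\emph{The energy.} Applying the Cauchy--Schwarz inequality along $P_e$ gives
\[
 (p_e-\bar q)^2\le(L+2)\Big[(p_e-q_{x_0})^2
 +\sum_{a=1}^L(q_{x_{a-1}}-q_{x_a})^2+(q_{x_L}-\bar q)^2\Big].
\]
We sum the three terms in brackets over $e$. The first contributes at most
$\Lambda$ by \eqref{eq:local}. The second contributes at most $\mathcal E$,
since the paths are edge-disjoint. At most $n\le2|K|$ paths end at any vertex,
so the third contributes at most
\[
 2|K|\sum_{z\in K}(q_z-\bar q)^2
 =2\sum_{\{z,z'\}\subseteq K}(q_z-q_{z'})^2\le2\mathcal E.
\]
By \eqref{eq:energy} and \eqref{eq:drop}, we obtain
$\epsilon^2f/16\le(L+2)(10\Lambda+6)$, which implies the claim.
\end{proof}

To prove the lower bound of the theorem, let $h=\lfloor c\epsilon n/k\rfloor$
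for a small absolute constant $c$, and let $m=\ex(h,k+1)\ge h-1$. Taking a
random $h$-vertex subgraph of an extremal graph shows that
$m=\Omega(\ex(n,k+1)/k^2)$. Lemmas~\ref{lem:extract} and~\ref{lem:split} give a
$(0,k)$-forcing pattern with at most $3h$ hosts, $N=O(h^2/m)$ centers, and
$\Theta(m)$ red edges, at most $d=O(m/h)$ of them at each host. Since
$Nd=O(h)$, Lemma~\ref{lem:tail} applies for small $c$ and gives
$\two(k,s)=\Omega(m/k)$.

We turn to the upper bounds. Suppose that a deterministic rule outputs the
spanner $H$. Given $\Gamma_v$, the set $O_v$ is described by its size and its
index among the subsets of that size. The cost is therefore at most
\begin{equation}\label{eq:encode}
 \sum_v\HH[O_v\mid\Gamma_v]
 \le n\log n+\EE\sum_v\log\binom{\deg_G v}{\deg_H v}.
\end{equation}
A spanner with at most $\ex(n,k+1)$ edges gives the bound
$O(\ex(n,k+1)\log n)$. For the sharper bound, we adapt the clustering of
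Baswana and Sen \cite{BS07}.

\begin{lemma}\label{lem:bs}
Let $t\ge2$, $a\in\{0,1\}$, $C\subseteq[n]$, and $E'\subseteq E(G)$. Suppose
that each edge of $E'$ has an endpoint within distance $a$ of $C$. There is a
subgraph in which the endpoints of each edge of $E'$ are at distance at most
$2t-1$. It consists of at most $tn|C|^{1/(t-a)}$ edges of $E'$ and at most $tn$
further edges.
\end{lemma}
\begin{proof}
We may assume that $C\ne\emptyset$. Let $p=|C|^{-1/(t-a)}$, $A_a=C$, and
$A_t=\emptyset$. For $a<i<t$, obtain $A_i$ by keeping each element of $A_{i-1}$
independently with probability $p$. For $a\le i<t$, add a BFS forest of depth
$i$ rooted at $A_i$, and call its trees $i$-clusters. A vertex $u$ with
$\dist_G(u,A_{i+1})>i+1$ also adds one edge of $E'$ to each $i$-cluster to
which it has such an edge.

Condition on $A_i$ for some $i<t-1$, and suppose that there are $z$ such
clusters. Their roots are within distance $i+1$ of $u$, so $u$ adds at most
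$z(1-p)^z\le1/p$ edges in expectation. For $i=t-1$, it adds at most
$\EE|A_{t-1}|=1/p$ edges in expectation. Some outcome thus satisfies the size
bound.

For $uv\in E'$, take the largest $i\in\{a,\dots,t-1\}$ for which an endpoint,
say $v$, lies in an $i$-cluster. Then $u$ adds an edge to this cluster, which
gives a path from $u$ to $v$ of length at most $2i+1\le2t-1$.
\end{proof}

Fix $t$ and put $\Delta=n^{1/t}$. Classify the edges by the larger degree of
their endpoints. Let $E_0$ contain those for which it is below $2\Delta$, and
for $j\ge1$ let $E_j$ contain those for which it lies in
$[2^j\Delta,2^{j+1}\Delta)$. For $E_0$, apply Lemma~\ref{lem:bs} with $C=[n]$
and $a=0$.

For $j\ge1$, form $C$ by sampling vertices with probability $2^{-j/2}/\Delta$.
Let $C'$ be the set of vertices of degree at least $2^j\Delta$ with no neighbor
in $C$. We have $\EE|C'|\le n\exp(-2^{j/2})\le n2^{-j/2}$. By Markov's
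inequality, some outcome satisfies
\[
 |C|\le3n2^{-j/2}/\Delta\qquad\text{and}\qquad|C'|\le3n2^{-j/2}.
\]
Apply Lemma~\ref{lem:bs} with $C'$ and $a=0$ to the edges of $E_j$ that meet
$C'$, and with $C$ and $a=1$ to the rest of $E_j$.

The union $H$ of these subgraphs is a $(2t-1)$-spanner. Apart from
$O(n\log n)$ forest edges, it has $O(n\Delta2^{-j/(2t)})$ edges in $E_j$. In
particular, it has $O(n\Delta)$ edges. We now use
\[
 \log\binom Dx\le x\log\frac D\Delta+x\log\frac{e\Delta}x
 \le x\log\frac D\Delta+\Delta\log e.
\]
It follows that \eqref{eq:encode} is at most
\[
 O(n\log^2n+n\Delta)+\sum_{j\ge0}(j+1)\cdot O(n\Delta2^{-j/(2t)})
 =O(n^{1+1/t}).
\]
By Lemma~\ref{lem:rule}, this proves Theorem~\ref{thm:two}. \qed

\subsection{Consequences for Distributed Spanner Algorithms}

By \cite[Section~3.1]{Rob21}, a problem with local information cost $\Lambda$
requires $\Lambda$ bits in the asynchronous clique. A $\tau$-round algorithm in
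the $\congest$ $\ktone$ model or the congested clique needs
$\Omega(\Lambda/(\log\tau\log n))$ bits. The problem also requires
$\Omega(\Lambda/(n\log^4n))$ rounds in the node-capacitated clique, and
$\Omega(\Lambda/(n\log^3n))$ rounds of push-pull gossip with $O(\log n)$-bit
messages. The hard graph for Theorem~\ref{thm:two} is connected, so the
following holds even if the input is promised to be connected.

\begin{corollary}\label{cor:models}
Fix $t\ge2$ and $\epsilon\in(0,1)$. Let $\alpha=1/t$ if the girth conjecture
holds for $t$, as it does for $t\in\{2,3,5\}$. Otherwise let
$\alpha=2/(3t-2)$. Computing a $(2t-1)$-spanner with two-sided output, at most
$(1-\epsilon)\binom n2$ edges, and error at most $1/n$ requires
\begin{itemize}
\item $\Omega(n^{1+\alpha})$ bits in the asynchronous $\ktone$ clique;
\item $\Omega(n^{1+\alpha}/\log^2n)$ bits in the $\congest$ $\ktone$ model and
the congested clique, if the number of rounds is polynomial;
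\item $\tilde\Omega(n^\alpha)$ rounds in the node-capacitated clique and in
push-pull gossip with $O(\log n)$-bit messages.
\end{itemize}
\end{corollary}

Open Problem~3 of \cite{Rob21} asks whether $\tilde O(n^{1+1/(2t)})$ bits
suffice within polynomially many rounds. Since $\alpha>1/(2t)$, they do not.

\section{The Local Information Cost with One-Sided Output}\label{sec:one}

\begin{theorem}\label{thm:one}
For every $k\ge3$ and $8\ex(n,k+1)\le s\le n^2/5000$,
\[
 \Omega\big(\phi(n,n^2/s,k)\big)\le\one(k,s)
 \le O\big(\phi(n,n^2/s,k)\log^3n\big).
\]
\end{theorem}

At the smallest size in this range, Lemmas~\ref{lem:scale}
and~\ref{lem:extract} give $\phi=\Omega(\ex(n,k+1))$. For $k=O(\log n)$, the
two conventions therefore agree up to polylogarithmic factors on the sparsest
spanners, and they separate as $s$ grows.

\subsection{Proof of Theorem~\ref{thm:one}}

\paragraph{High-level Overview.}
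For the lower bound, we replace each center by $\Theta(s/n)$ twins, so that the
red edges of a host are hidden among its edges to the twins. There may be far
fewer red edges than hosts. We therefore equalize the degrees, which also hides
whether a host has a red edge at all. For the upper bound, the nodes attach
themselves to random centers, which costs no information. The edges that must
still be added are the red edges of a pattern.

\begin{lemma}\label{lem:hide}
Let $\kappa\ge4$ and $s\ge n$. Suppose that a $(1/2,L)$-forcing pattern $Q$ for
$\psi$ has at most $n/4$ hosts, at most $n^2/(80\kappa s)$ centers, and $f$ red
edges, where $1\le f\le s$. Suppose also that each host has at most
$\max\{1,\kappa f/n\}$ red edges and at most two other edges. Then
$\one(\psi,s)\ge f/6$.
\end{lemma}
\begin{proof}
Let $\mu=\kappa f/n$ and $D=\lceil18\kappa s/n\rceil$. Every host has degree at
most $D$ in $Q$. Replace each center by $D$ twins, which uses at most $n/4$
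vertices. If a host has a center and $a$ neighboring hosts, join it to the
first $D-a$ twins of its center. Join each of the at least $n/2$ unused
vertices to all twins of one fixed center. Call this graph $G_0$. The endpoints
of red edges and the previously unused vertices all have degree exactly $D$.

Identifying each center with its first twin gives $Q\subseteq G_0$. Collapsing
the twins and the previously unused vertices to their centers shows that
Lemma~\ref{lem:transfer} applies. Consider a correct rule on a random copy of
$G_0$, and let $R_v$ be the set of red neighbors of node $v$. Then
\[
 \EE\sum_v|O_v\cap R_v|\ge(1-1/n)f/2,\qquad
 \EE\sum_v|O_v|\le2s+n\le3s.
\]

Condition on $\Gamma_v$. If $|\Gamma_v|\ne D$, then $R_v$ is empty. Otherwise
$\pi^{-1}(v)$ is uniform among the vertices of degree $D$, so $r=|R_v|$ has
mean at most $4f/n\le\mu$. Given $r$, the set $R_v$ is a uniformly random
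$r$-subset of $\Gamma_v$. For a fixed $O\subseteq\Gamma_v$, the size of
$O\cap R_v$ is distributed as if $R_v$ were fixed and $O$ were a random set of
its size. Hence \eqref{eq:negative} gives
\[
 \EE\,2^{|O\cap R_v|}\le\EE\,(1+|O|/D)^r\le e^{\mu|O|/D}.
\]
The last step uses $r\le\mu$ if $\mu\ge1$. If $\mu<1$, it uses
$r\in\{0,1\}$ and $\EE\,r\le\mu$.

We apply \eqref{eq:pi} and Lemma~\ref{lem:dv} with $g=|O_v\cap R_v|\ln2$, and
sum over $v$. The cost is at least
\[
 \frac{\ln2}2\Big(1-\frac1n\Big)f-\frac{3\mu s}D\ge\frac f3-\frac f6.
 \qedhere
\]
\end{proof}

For the lower bound of the theorem, take $\kappa=26$ and a pattern attaining
$f=\phi(\lfloor n/12\rfloor,n^2/(80\kappa s),k)$. Its red edges form a graph of
girth at least $k+2$, so $f\le\ex(n,k+1)\le s$. Lemmas~\ref{lem:split}
and~\ref{lem:hide} give $\one(k,s)\ge f/6$. Since $n^2/(80\kappa s)\ge2$,
Lemma~\ref{lem:scale} gives $f=\Omega(\phi(n,n^2/s,k))$.

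For the upper bound, consider a set $C$ of nodes. A node with a neighbor in $C$
is \emph{attached}, and $c(v)$ denotes its smallest such neighbor. The
\emph{default output} of an attached node $v$ is the edge to $c(v)$. The
default output of any other node consists of all its edges.

\begin{lemma}\label{lem:repair}
Let $4n\le s\le n^2$. There is an $N'=O(n^2\log n/s)$ with the following
property. Suppose that, for every $G$ and every $C$ with $|C|\le N'$, the
default output can be extended to a $\psi$-spanner by at most $f\le s/2$ edges.
Then $\one(\psi,s)\le2f\log n+2$.
\end{lemma}
\begin{proof}
Let $D=\lfloor s/(4n)\rfloor$, let $p$ be the smallest power of two that is at
least $\min\{1,3\ln n/D\}$, and put $N'=2pn$. Form $C$ by sampling nodes
independently with probability $p$. By Chernoff and union bounds, with
probability at least $1-1/n$ we have $|C|\le N'$ and every node of degree at
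least $D$ is attached. In this case the default output has at most
$nD\le s/4$ edges.

If $|C|\le N'$, the rule assigns each additional edge to one of its endpoints.
Otherwise it adds nothing. Let $A_v$ be the set assigned to $v$. This rule is
correct. Since $O_v$ is determined by $(\Gamma_v,C,A_v)$ and $C$ is independent
of $G$,
\[
 \II[O_v:G\mid\Gamma_v]\le\II[A_v:G\mid\Gamma_v,C]\le\HH[A_v].
\]
Compare $A_v$ with a set that contains each node independently with probability
$n^{-2}$. Gibbs' inequality gives $\HH[A_v]\le2\log n\cdot\EE|A_v|+2/n$. We sum
over $v$ and apply Lemma~\ref{lem:rule}.
\end{proof}

To find the additional edges for stretch $k$, we run the greedy algorithm of
\cite{ADD93} on a pattern. Its hosts are the attached nodes, and its centers
are fresh copies of the nodes in $C$. Initially, each host $v$ is joined to the
copy of $c(v)$. Scan the edges of $G$ between attached nodes, and add an edge
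as a red edge if its endpoints are currently at distance greater than $k$.

The resulting pattern has girth at least $k+2$. The number of red edges is thus
at most $\phi(n,N',k)$, and also at most $\ex(n,k+1)\le s/2$. Together with the
default output, they stretch every edge of $G$ by at most $k$. Indeed, an edge
with an unattached endpoint is output by default, and a path in the pattern
maps to a walk along output edges. Lemmas~\ref{lem:repair} and~\ref{lem:scale}
now give the upper bound of Theorem~\ref{thm:one}. \qed

\subsection{Evaluating the Trade-off}

The next lemma, with $h=n$ and $N=n^2/s$, gives the multiplicative one-sided
entries of the table in the introduction. By Lemma~\ref{lem:scale}, constant
factors in $h$ and $N$ affect its first three bounds only by constant factors.

\begin{lemma}\label{lem:phi}
Let $h,N\ge2$ be integers.
\begin{enumerate}
\item[(a)] If $k\in\{3,4\}$ and $N\le h^{1/2}$, then $\phi(h,N,k)=\Theta(hN)$.
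\item[(b)] If $k\in\{5,6\}$ and $N\le h^{2/3}$, then $\phi(h,N,k)=\Theta(N^2)$.
\item[(c)] If $k\in\{7,8\}$ and $h^{1/2}\le N\le h^{5/8}$, then
$\phi(h,N,k)=\Theta(N\sqrt h)$.
\item[(d)] If $k\ge5$, then $\phi(h,N,k)\le\ex(N,\lfloor(k+1)/3\rfloor)$, with
equality if $N\le h^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(d) Contract each center together with its hosts. A cycle of $g$ red edges in
the resulting multigraph, including a loop or a pair of parallel edges, lifts
to a cycle of length at most $3g$. This proves the upper bound. For equality,
subdivide every edge of an extremal graph twice and color the middle edge red.
This uses at most $N^2$ hosts.

(a) There is no $4$-cycle, so the red neighbors of a host have distinct
centers. Hence $\phi\le hN$. For the lower bound, apply
Lemma~\ref{lem:extract} to a graph of girth at least $6$ with $N^2$ vertices
and $\Omega(N^3)$ edges. Take $\lfloor h/N^2\rfloor$ copies of the resulting
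pattern that share their $O(N)$ centers. A cycle that is not contained in one
copy visits at least two centers, and so it has length at least $6$.

(b) Part (d) gives the upper bound and settles the case $N\le h^{1/2}$.
Otherwise put $h_0=2\lceil(N^2/h)^3\rceil$ and $m=\lceil h^2/N^3\rceil$. Apply
Lemma~\ref{lem:extract} to a bipartite graph of girth at least $8$ with $h_0$
vertices and $\Omega(h_0^{4/3})$ edges. Take one copy of the resulting pattern
for each $(i,j)\in[m]^2$. Copies with the same $i$ share the centers on the
left side of the bipartition. Copies with the same $j$ share those on the right
side. There are $O(m^2h_0)=O(h)$ hosts, $O(mh_0^{2/3})=O(N)$ centers, and
$\Omega(m^2h_0^{4/3})=\Omega(N^2)$ red edges.

Consider a cycle that is not contained in one copy. If it visits at least three
centers, its length is at least $9$. Otherwise it consists of two paths, in
different copies, between the same two centers. These centers must lie on the
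same side. Each path then has even length at least $4$, so the cycle has length
at least $8$.

(c) A path of two red edges extends to a path of length $4$ between distinct
centers. Any two centers are joined by at most one such path. The red degrees
$r(v)$ thus satisfy $\sum_v\binom{r(v)}2\le\binom N2$, and the Cauchy--Schwarz
inequality gives $\phi=O(h+N\sqrt h)=O(N\sqrt h)$.

For the lower bound, we take a random lift of a projective plane. Choose primes
$r=\Theta(N/\sqrt h)$ and $m=\Theta(h/N)$ with $m\ge C_0r^3$, where $C_0$ is a
large constant. This is possible because $N\le h^{5/8}$. Let $B$ be the
incidence graph of the projective plane of order $r$. It is bipartite of girth
$6$, with $\Theta(r^2)$ vertices and at least $r^3$ edges. Give its vertices
$x$ distinct directions $\theta_x$ in $\mathbb F_m^2$. Give its edges
independent uniform shifts $\sigma_{xy}=-\sigma_{yx}\in\mathbb F_m^2$.

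Call a $6$-cycle of $B$ \emph{bad} if its total shift is a multiple of
$\theta_x$ for one of its vertices $x$. Call an $8$-cycle bad if its total
shift is zero. A cycle is determined by its sequence of points, so there are
$O(r^6)$ cycles of length $6$ and $O(r^8)$ of length $8$. The expected number
of bad cycles is $O(r^6/m+r^8/m^2)$, which is at most $r^3/2$ for large $C_0$.
Fix such shifts, and delete an edge of $B$ from each bad cycle.

The hosts are the pairs $(x,z)\in V(B)\times\mathbb F_m^2$. The center of
$(x,z)$ is the pair consisting of $x$ and the line through $z$ in direction
$\theta_x$. For each remaining edge $xy$ and each $z$, join $(x,z)$ to
$(y,z+\sigma_{xy})$ by a red edge. There are $O(r^2m^2)=O(h)$ hosts,
$O(r^2m)=O(N)$ centers, and $\Omega(r^3m^2)=\Omega(N\sqrt h)$ red edges.

The pattern is bipartite, so it remains to exclude cycles of length at most
$8$. Such a cycle visits at most two centers, and its red paths project to
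non-backtracking walks in $B$.
\begin{itemize}
\item With no center, it projects to a cycle of length $6$ or $8$ with total
shift zero. This cycle is bad.
\item With one center, its red path has length at most $6$ and projects to a
closed walk at some vertex $x$. This walk is a $6$-cycle whose shift is a
multiple of $\theta_x$, so it is bad.
\item With two centers, its two red paths have total length at most $4$ and
project to walks with the same endpoints $x,y$. Since $B$ has girth at least
$6$, the two walks coincide and $x\ne y$. Both paths therefore apply the same
shift. The nonzero difference of their starting points is a multiple of both
$\theta_x$ and $\theta_y$, which is impossible.
\end{itemize}
Hence the girth is at least $10$.
\end{proof}

\section{The Local Information Cost of Additive Spanners}\label{sec:add}

\begin{theorem}\label{thm:add}
Fix $\epsilon,\delta\in(0,1)$ and an integer $\beta$. In the two-sided bounds
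below, assume $s\le(1-\epsilon)\binom n2$. In the one-sided bounds, assume
$s\le n^2/\log n$.
\begin{enumerate}
\item[(a)] If $\beta\in\{2,3\}$ and $s\ge n^{3/2}\log n$, then
$\two(+\beta,s)=\tilde\Theta(n^{3/2})$ and
$\one(+\beta,s)=\tilde\Theta(n^3/s)$.
\item[(b)] If $\beta\ge6$ and $s\ge n^{4/3}\log n$, then
\begin{gather*}
 \Omega(n^{4/3-\delta})\le\two(+\beta,s)\le\tilde O(n^{4/3}),\\
 \Omega\big((n^2/s)^{2-\delta}\big)\le\one(+\beta,s)
 \le\tilde O\big((n^2/s)^2\big).
\end{gather*}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:add}}

We start with the upper bounds. Every graph has a $+2$ spanner with
$O(n^{3/2})$ edges and a $+6$ spanner with $O(n^{4/3})$ edges; see
\cite{ACIM99,BKMP10,Knu14}. The two-sided bounds follow from
\eqref{eq:encode}.

For the one-sided bounds we use Lemma~\ref{lem:repair}. An edge that is missing
from the default output has two attached endpoints. For error $+2$, add a BFS
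tree from each node of $C$, as in \cite{ACIM99}. If a shortest path contains an
attached node $w$, the tree of $c(w)$ joins its endpoints with error at most
$2$. This adds at most $n|C|$ edges.

For error $+6$, we follow the path-buying argument of \cite{BKMP10,Knu14}.
While the current subgraph $H$ has a pair with error greater than $6$, take
such a pair $u,v$ of minimum distance in $G$, and add a shortest path $P$
between them. By minimality, the first and last edges of $P$ were missing, so
$u$ and $v$ are attached. A shortest path contains at most three neighbors of
any node. If $P$ has $j$ missing edges, its attached nodes $w$ therefore give
at least $j/3$ distinct values $z=c(w)$.

For each such $z$, the sum $\dist_H(c(u),z)+\dist_H(c(v),z)$ exceeded
$\dist_G(u,v)+4$ before the addition. Afterwards it is at most that, and each
summand is within $4$ of the corresponding distance in $G$. So one summand
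strictly decreases to a value within $4$ of its optimum. This happens at most
five times for each ordered pair of nodes in $C$, and hence we add at most
$15|C|^2$ edges in total. For both errors, the assumption on $s$ ensures that
at most $s/2$ edges are added when $|C|\le N'$.

The lower bounds in (a) follow from Theorems~\ref{thm:two} and~\ref{thm:one}
and Lemma~\ref{lem:phi}(a), because a $+3$ spanner is a $4$-spanner. For (b),
we turn the construction of Abboud and Bodwin \cite{AB17}, which uses the
sphere sets of Behrend \cite{Beh46}, into a pattern.

\begin{lemma}\label{lem:ab}
Fix integers $\beta\ge1$ and $b\ge3$, and fix $\eta>0$. There are constants $L$
and $c\in(0,1]$ with the following property. Whenever $1/c\le N\le ch^{2/3}$,
there is an $(\eta,L)$-forcing pattern for $+\beta$ with at most $h$ hosts, at
most $N$ centers, and $f$ red edges, where $cN^{2-2/b}\le f\le N^2$. Each host
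has at most $d=\lceil f/(ch)\rceil$ red edges and at most two other edges.
\end{lemma}
\begin{proof}
Choose an even $\ell\ge2$ with $\eta(\ell-1)\ge\beta$, and put
$\lambda=\ell+\beta$. Let $M$ be the largest integer with
$(\ell+1)(\ell M)^{2b}\le N$; we have $M\ge1$ if $c$ is small. By the
pigeonhole principle, there is a set $A\subseteq[M]^b$ of at least $M^{b-2}/b$
vectors of equal Euclidean norm.

The centers are the elements of $\{0,\dots,\ell\}\times[\ell M]^{2b}$. A
\emph{route} is a triple $(z,a_1,a_2)\in[M]^{2b}\times A\times A$. It visits
the centers
\[
 \big(j,\ z+(\lceil j/2\rceil a_1,\lfloor j/2\rfloor a_2)\big),
 \qquad j=0,\dots,\ell.
\]
A \emph{step} is a pair of consecutive centers on a route. Two consecutive
steps determine the route. Put $f=(\ell-1)M^{2b}|A|^2$, which lies in the
stated range.

For each step, divide the routes using it into as few groups of size at most
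$d$ as possible. For each group, create a \emph{wire}, which is a path of
length $\lambda$ on new hosts. Join its ends to the respective centers of the
step. For each route, join the end of each of its first $\ell-1$ wires to the
start of its next wire by a red edge. This gives $f$ distinct red edges, at
most $d$ at each host. There are at most $N|A|\le N^{3/2}$ steps, and hence at
most $N^{3/2}+2f/d\le3ch$ wires. For small $c$, there are at most $h$ hosts.

If we delete more than $\eta f$ red edges, some route loses more than $\beta$
of them. Let $x$ be the start of its first wire and $y$ the end of its last
wire. Their original distance is at most $\ell\lambda+\ell-1$. It suffices to
show that every remaining path between them is longer than
$L=\ell\lambda+\ell-1+\beta$.

Such a path moves between the hosts of different centers only by traversing
entire wires, and it needs at least $\ell$ of them. If it uses more, its length
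is at least $(\ell+1)\lambda>L$. If it uses exactly $\ell$, every step moves
forward. Its odd steps then express $(\ell/2)a_1$ as a sum of $\ell/2$ vectors
of $A$. By strict convexity of the Euclidean ball, all of them equal $a_1$. The
same holds for the even steps and $a_2$.

The path thus takes the same steps as the route, though possibly on other
wires. The only red edge between wires of two consecutive such steps belongs to
this route. Each of the $\ell-1$ changes of wire therefore needs at least one
edge, and at least two if that red edge was deleted. The length again exceeds
$L$.
\end{proof}

Choose $b\ge3$ with $2/b\le\delta$. For two-sided output, take
$\eta=\epsilon/3$, $h=\lfloor\epsilon n/(24(L+1))\rfloor$, and
$N=\lfloor ch^{2/3}\rfloor$. Then $Nd\le N+N^3/(ch)\le2h$, and
Lemma~\ref{lem:tail} gives the bound $\Omega(n^{4/3-\delta})$.

For one-sided output, take $\eta=1/2$, $h=\lfloor n/4\rfloor$, $\kappa=10/c$,
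and $N=\lfloor n^2/(80\kappa s)\rfloor$. The assumptions on $s$ imply
$1/c\le N\le ch^{2/3}$ and $f\le N^2\le s$. Lemma~\ref{lem:hide} gives the
bound $\Omega((n^2/s)^{2-\delta})$. This proves Theorem~\ref{thm:add}. \qed

\section{Future Work and Open Problems}

Theorem~\ref{thm:one} reduces the one-sided cost to an extremal problem, which
we have solved only in part. At the smallest sizes it contains the girth
conjecture. The case of stretch $7$ shows that intermediate sizes can be
easier.

\begin{problem}
Determine $\phi(n,N,9)$ for $n^{1/2}\le N\le n^{4/5}$.
\end{problem}

The clique in Lemma~\ref{lem:tail} shortens long paths, and the resulting bound
weakens as $L$ grows. A two-sided trade-off could therefore exist for spanners
whose hard instances need long paths.

\begin{problem}
Determine the two-sided cost for additive errors $4$ and $5$. Does it depend
polynomially on the permitted size?
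\end{problem}

\appendix
\section{Tools from Information Theory and Probability}\label{app:tools}

The first lemma is the Donsker--Varadhan inequality.

\begin{lemma}\label{lem:dv}
Let $A,B,Z$ be finite random variables. Given $(A,Z)$, draw $B'$ from the
distribution of $B$ conditioned on $Z$ alone. For every real function $g$,
\[
 \II[A:B\mid Z]\ge\EE\,g(A,B,Z)-\EE_{A,Z}\ln\EE_{B'}\,e^{g(A,B',Z)}.
\]
\end{lemma}
\begin{proof}
Let $P$ and $P'$ be the distributions of $B$ and $B'$ given $(A,Z)$. Jensen's
inequality gives $\EE_P[g-\ln(P/P')]\le\ln\EE_{P'}e^g$. Averaging over $(A,Z)$
proves the claim for information in nats. The value in bits is at least as
large.
\end{proof}

\begin{lemma}\label{lem:subset}
Let $J$ be a uniformly random $m$-subset of a set of size $\Delta$. Write
$\xi_y=\mathbf 1[y\in J]$ and $q=m/\Delta$. For all $c_y\ge0$ and all real
$w_y$,
\begin{gather}
 \EE\prod_y(1+c_y\xi_y)\le\prod_y(1+c_yq),\label{eq:negative}\\
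 \EE\exp\Big(\sum_yw_y(\xi_y-q)\Big)\le\exp\Big(\tfrac14\sum_yw_y^2\Big).
 \label{eq:subgaussian}
\end{gather}
\end{lemma}
\begin{proof}
For \eqref{eq:negative}, expand the product and use
$\Pr[T\subseteq J]\le q^{|T|}$. For \eqref{eq:subgaussian}, split the exponent
as $g_++g_-$ according to the sign of $w_y$. By \eqref{eq:negative} and
Hoeffding's lemma,
\[
 \EE\,e^{2g_+}\le\prod_{w_y>0}\EE\,e^{2w_y(\xi_y-q)}
 \le\exp\Big(\tfrac12\sum_{w_y>0}w_y^2\Big).
\]
Passing to the complement of $J$ gives the corresponding bound for $g_-$. The
claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
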